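\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\define}{\triangleq}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sw}{\boldsymbol{w}}
\newcommand{\sx}{\boldsymbol{x}}
\newcommand{\sy}{\boldsymbol{y}}
\newcommand{\sz}{\boldsymbol{z}}
\newcommand{\spsi}{\boldsymbol{\psi}}
\newcommand{\cA}{\bar{\mathcal A}}
\newcommand{\cB}{\mathcal{B}_d}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\usig}{\underline{\sigma}}

\begin{document}

\title{A Short Proof of Linear Convergence for a Multi-Agent Primal-Dual Sharing Strategy}
\author{Claude}
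\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the decentralized algorithm of Alghunaim, Yan, and Sayed for sharing problems, in which smooth strongly-convex local costs are tied together by a convex function that need not be smooth. We give a short proof of their linear convergence theorem, with the same step-sizes and the same rate. The proof compares consecutive iterates and bounds the norm of one vector from above and from below. It does not use strong duality, a saddle-point reformulation, the construction of a fixed point, or the selection of a particular multiplier. The same two bounds also show that the algorithm converges linearly when only the concatenated coupling matrix has full row rank.
\end{abstract}

\section{Introduction}
Consider a network of $K\geq 2$ agents in which communication takes place only along the edges of a graph. Agent $k$ controls a vector $w_k\in\real^{Q_k}$, and together the agents must solve the sharing problem \cite{boyd}:
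\begin{equation}
\min_{w_1,\cdots,w_K}\quad \sum_{k=1}^K J_k(w_k)+g\Big(\sum_{k=1}^K B_kw_k\Big). \label{problem}
\end{equation}
The smooth cost $J_k$ and the matrix $B_k\in\real^{E\times Q_k}$ are private to agent $k$, while the convex function $g:\real^E\to\real\cup\{+\infty\}$ is public. Alghunaim, Yan, and Sayed \cite{ays} introduced a primal-dual recursion for \eqref{problem}, of which proximal exact dual diffusion (PED$^2$) is an instance. Their main theorem gives an explicit linear rate when the costs are strongly-convex and every $B_k$ has full row rank. Our aim is a simpler proof of that theorem.

{\bf Literature Review.} The only proof we know of this theorem, with its stated step-sizes and rate, is the one in \cite{ays}. It measures the distance from the iterates to a fixed point, which therefore has to be produced first. Strong duality supplies a saddle point, a fixed point is built from it, and the multiplier of that fixed point is moved into a subspace that contains the iterates. The rate then follows from an equality among four error sequences, stated there without proof. This approach builds on the analyses of the incremental primal-dual gradient method in \cite{as} and of proximal consensus methods in \cite{p2d2,puda}.

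The later works \cite{dcpa,npga} require only $[B_1\ \cdots\ B_K]$ to have full row rank. The work \cite{dcpa} does so for a different algorithm. The framework of \cite{npga} contains the recursion of \cite{ays}, but its analysis under the weaker rank condition relies on damping the multiplier update \cite[Remark~3]{npga}. It also starts from a saddle point and a selected multiplier.

The study of consecutive iterates is classical. It is how Banach's contraction principle is proved, and it underlies the sublinear residual bounds for splitting methods in \cite{he,davis}. The work \cite{dirren} compares arbitrary pairs of trajectories to establish contractivity of centralized primal-dual methods with extrapolation.

{\bf Contribution.} We prove \cite[Theorem~1]{ays} in full by working with increments rather than errors. The increment of the multiplier is, up to sign, the consensus residual. The multiplier therefore leaves the estimates, along with everything that was needed to construct and select it. What remains is one vector with two expressions. The first bounds its norm from above using only the local data, and the second bounds it from below using only the network and the proximal step. Comparing the bounds gives the rate. As a by-product, we remove the rank condition on the individual $B_k$, as asked in \cite{ays}, without changing the recursion or its step-sizes.

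{\bf Notation.} We write $\Delta v_i=v_i-v_{i-1}$ for any sequence, and $\|v\|_D^2=v\tran Dv$ for symmetric $D$. Stacked vectors, block diagonal matrices, Kronecker products, and the all-ones vector are written ${\rm col}\{\cdot\}$, ${\rm blkdiag}\{\cdot\}$, $\otimes$, and $\one_K$. A \emph{consensus vector} is one of the form $\one_K\otimes v$. The symbols $\sigma_{\max}$, $\usig$, and $\lambda_{\min}$ stand for the largest singular value, the smallest non-zero singular value, and the smallest eigenvalue. For a convex $f$, we write $\partial f$ for its subdifferential, $f^*$ for its conjugate, and $\prox_{\mu f}(v)$ for the minimizer of $f(u)+\frac{1}{2\mu}\|u-v\|^2$. We call $f$ $\delta$-smooth if $\nabla f$ is $\delta$-Lipschitz, and $\nu$-strongly-convex if $f-\frac{\nu}{2}\|\cdot\|^2$ is convex.

\section{Problem Formulation}
In this section, we state the condition on the costs and the textbook facts that we use. With
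\begin{gather*}
\sw\define{\rm col}\{w_k\}_{k=1}^K,\qquad \cJ(\sw)\define\textstyle\sum_{k=1}^KJ_k(w_k),\\
B\define[B_1\ \cdots\ B_K],
\end{gather*}
the objective in \eqref{problem} is $\cJ(\sw)+g(B\sw)$.

\begin{assumption}\label{a:cost}
{\bf (Objective Functions)} For some $0<\nu\leq\delta$, the cost $\cJ$ is $\delta$-smooth and $\nu$-strongly-convex. The function $g$ is convex, proper, and lower semi-continuous.
\end{assumption}

The work \cite{ays} also assumes that a solution exists and that a relative-interior condition holds. We will not invoke either.

Two standard facts are needed, and \cite{ays} relies on them as well. First, if $f$ is convex, proper, and lower semi-continuous, then so is $f^*$, the map $\prox_{\mu f}$ is nonexpansive, and \cite{bc}
\begin{equation}
\begin{aligned}
p=\prox_{\mu f}(v)&\iff v-p\in\mu\,\partial f(p),\\
u\in\partial f^*(v)&\iff v\in\partial f(u).
\end{aligned}\label{convex}
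\end{equation}
Second, for $0<\mu_w\leq 2/(\delta+\nu)$, the gradient step $T(\sw)\define\sw-\mu_w\nabla\cJ(\sw)$ satisfies
\begin{equation}
\|T(\sw)-T(\sw')\|^2\leq q\|\sw-\sw'\|^2, \label{grad}
\end{equation}
where $q\define1-\frac{2\mu_w\delta\nu}{\delta+\nu}\geq0$. To see this, set $e=\sw-\sw'$ and $h=\nabla\cJ(\sw)-\nabla\cJ(\sw')$, expand $\|e-\mu_wh\|^2$, and use $(\delta+\nu)e\tran h\geq\delta\nu\|e\|^2+\|h\|^2$ \cite[Theorem~2.1.12]{nesterov}.

\section{Decentralized Strategy}
In this section, we recall the recursion of \cite{ays} and write down the equations for its increments.

\subsection{General Algorithm}
Each agent holds a vector $y_k\in\real^E$. Let $\sy\define{\rm col}\{y_k\}_{k=1}^K$ and
\[
\cG^*(\sy)\define\frac1K\sum_{k=1}^Kg^*(y_k),\qquad \cB\define{\rm blkdiag}\{B_k\}_{k=1}^K.
\]
Starting from arbitrary $\sw_{-1},\sy_{-1},\sx_{-1}$ (in \cite{ays}, $\sx_{-1}=0$), the algorithm computes, for $i\geq0$:
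\begin{subequations}\label{alg}
\begin{align}
\sw_i&=\sw_{i-1}-\mu_w\nabla\cJ(\sw_{i-1})-\mu_w\cB\tran\sy_{i-1},\label{alg:w}\\
\sz_i&=\sy_{i-1}+\mu_y\cB\sw_i+\cL\sx_{i-1},\label{alg:z}\\
\sx_i&=\sx_{i-1}-\cL\sz_i,\label{alg:x}\\
\sy_i&=\prox_{\mu_y\cG^*}(\cA\sz_i).\label{alg:y}
\end{align}
\end{subequations}

\begin{assumption}\label{a:matrix}
{\bf (Combination Matrices)} We have $\cA=\bar A\otimes I_E$, with $\bar A\in\real^{K\times K}$ symmetric, doubly-stochastic, and primitive. The matrix $\cL\in\real^{EK\times EK}$ is symmetric, its null space is the set of consensus vectors, and
\begin{equation}
\cL^2<I,\qquad \cA^2\leq I-\cL^2. \label{AL}
\end{equation}
\end{assumption}

PED$^2$ corresponds to a positive definite $\bar A$ and $\cL^2=I-\cA$.

\subsection{Increment Recursion}
Let $i\geq1$. Subtracting two consecutive copies of \eqref{alg:w} gives
\begin{equation}
\Delta\sw_i+\mu_w\cB\tran\Delta\sy_{i-1}=T(\sw_{i-1})-T(\sw_{i-2}). \label{inc:w}
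\end{equation}
Next, let $\spsi_i\define\sy_{i-1}+\mu_y\cB\sw_i$. By \eqref{alg:z}, this vector equals $\sz_i-\cL\sx_{i-1}$, and by \eqref{alg:x}, $\Delta\sx_{i-1}=-\cL\sz_{i-1}$. Hence
\begin{equation}
\boxed{\Delta\spsi_i=\Delta\sy_{i-1}+\mu_y\cB\Delta\sw_i=\Delta\sz_i+\cL^2\sz_{i-1}} \label{inc:psi}
\end{equation}
In \cite{ays}, this relation serves to implement the algorithm without $\sx_i$. Here it carries the convergence proof.

\section{Linear Convergence Result}
In this section, we state the convergence results for \eqref{alg}. The iterates will be shown to converge directly, so the only preparation is to identify their limit.

\begin{lemma}\label{l:fixed}
{\bf (Fixed Point)} Under Assumptions \ref{a:cost} and \ref{a:matrix}, if $(\sw^o,\sx^o,\sy^o,\sz^o)$ is a fixed point of \eqref{alg}, then $\sw^o$ is the unique solution of \eqref{problem}.
\end{lemma}
\begin{proof}
By \eqref{alg:x}, $\sz^o=\one_K\otimes z$ for some $z$. Then \eqref{alg:y} gives $\sy^o=\one_K\otimes y$ with $y=\prox_{(\mu_y/K)g^*}(z)$. Summing the $K$ blocks of \eqref{alg:z} and using $(\one_K\tran\otimes I_E)\cL=0$, we get
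\[
B\sw^o=\tfrac{K}{\mu_y}(z-y)\in\partial g^*(y).
\]
Thus $y\in\partial g(B\sw^o)$ by \eqref{convex}, while \eqref{alg:w} reads $\nabla\cJ(\sw^o)+B\tran y=0$. So zero is a subgradient at $\sw^o$ of the strongly-convex objective.
\end{proof}

The next statement is \cite[Theorem~1]{ays}. The error there is measured from the primal part of a fixed point, which is the solution $\sw^\star$ by Lemma~\ref{l:fixed}.

\begin{theorem}\label{t:main}
{\bf (Linear Convergence)} Suppose that Assumptions \ref{a:cost} and \ref{a:matrix} hold, that every $B_k$ has full row rank, and that
\begin{equation}
0<\mu_w\leq\tfrac{2}{\delta+\nu},\qquad 0<\mu_y<\tfrac{2\delta\nu}{(\delta+\nu)\sigma_{\max}^2(\cB)}. \label{steps}
\end{equation}
Then \eqref{problem} has a unique solution $\sw^\star$, and there is $C_o\geq0$ such that $\|\sw_i-\sw^\star\|^2\leq\gamma^iC_o$ for all $i\geq0$. Here $\gamma\define\max\{\gamma_1,\gamma_2,\gamma_3\}<1$, with
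\begin{gather*}
\gamma_1\define\frac{1-\frac{2\mu_w\delta\nu}{\delta+\nu}}{1-\mu_w\mu_y\sigma_{\max}^2(\cB)},\\
\gamma_2\define1-\mu_w\mu_y\lambda_{\min}(\cB\cB\tran),\qquad \gamma_3\define1-\usig^2(\cL).
\end{gather*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The proof shows that every iteration shrinks the residual
\begin{equation}
V_i\define\alpha\|\Delta\sw_i\|^2+\|\Delta\sy_i\|^2+\|\cL\sz_i\|^2,\qquad i\geq0, \label{V}
\end{equation}
by at least the factor $\gamma$, where $\alpha\define\mu_y/\mu_w-\mu_y^2\sigma_{\max}^2(\cB)$.

\begin{remark}[\textsc{Relation to the original proof}]
The weights in \eqref{V}, the cancellation of cross terms, and the estimates behind $\gamma_1,\gamma_2,\gamma_3$ come from \cite{ays} and its predecessors \cite{as,p2d2,puda}. In particular, the identities \eqref{id:up} and \eqref{id:low} below combine into the analogue, for increments, of the equality stated in \cite[Lemma~3]{ays}. The simplification lies in splitting that equality at $\spsi_i$, so that each half can be read off directly, and in applying it to increments. This removes the duality theorem, both saddle-point problems, the existence part of \cite[Lemma~2]{ays}, and the selection of a multiplier in the range of $\cL$, together with the condition $\sx_{-1}=0$. The constant $C_o$, which the theorem leaves unspecified, differs between the two proofs. Ours carries a factor $(1-\sqrt\gamma)^{-2}$, but it can be computed after one iteration without knowing the solution.
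\end{remark}

Because $V_i$ contains the consensus residual itself, it controls the disagreement among the $y_k$. A rank condition is then needed only along consensus vectors. This gives the following addition, which plays no part in the proof of Theorem~\ref{t:main}.

\begin{theorem}\label{t:rank}
{\bf (Global Rank Condition)} Suppose that Assumptions \ref{a:cost} and \ref{a:matrix} and condition \eqref{steps} hold, and that $B$ has full row rank. Then \eqref{problem} has a unique solution $\sw^\star$, and there are $\theta\in(0,1)$ and $C\geq0$ such that $\|\sw_i-\sw^\star\|^2\leq\theta^iC$ for all $i\geq0$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

\section{Numerical Example}
In this section, we solve a small instance by hand to show that the rate $\gamma$ can be attained. Let $K=2$, $B_k=I_2$, and $J_k(w)=\frac12w\tran{\rm diag}\{1,3\}w$, and let $g$ be the indicator function of $\{0\}$. Then $\nu=1$, $\delta=3$, $g^*=0$, and $\sw^\star=0$. Choose
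\[
\bar A=\tfrac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad \cL=(I-\cA)^{1/2},\quad \mu_w=\tfrac12,\quad \mu_y=1,
\]
so that $\gamma_1=\gamma_2=\gamma_3=\frac12$. Start both agents at $w_{k,-1}={\rm col}\{1,0\}$, with $\sy_{-1}=\sx_{-1}=0$. The agents stay in consensus and their second coordinates stay zero. The first coordinates of $(w_k,y_k)$ evolve by $(w,y)\mapsto\frac12(w-y,w+y)$, which is a rotation by $\pi/4$ scaled by $1/\sqrt2$. Therefore
\[
\|\sw_i-\sw^\star\|^2=2^{-i}\cos^2\big((i+1)\pi/4\big),
\]
and no smaller rate is valid for this instance.

\section{Conclusion}
We proved the linear convergence theorem of \cite{ays} for the sharing problem \eqref{problem} by estimating the vector \eqref{inc:psi} in two ways. The solution appears as the limit of the iterates and need not be known in advance. The same estimates show that the unmodified algorithm converges linearly whenever $[B_1\ \cdots\ B_K]$ has full row rank.

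\appendices
\section{Proof of Theorem \ref{t:main}}\label{app:main}
Let $c\define\mu_y/\mu_w$. The upper bound on $\mu_y$ in \eqref{steps} says that $\alpha>cq$, so $\alpha>0$ and $\gamma_1=cq/\alpha<1$. Also, $\gamma_2<1$ by the rank condition, and $0<\gamma_3<1$ by \eqref{AL}. Fix $i\geq1$. We bound $\|\Delta\spsi_i\|^2$ using each of its expressions in \eqref{inc:psi}.

\emph{Upper bound.} The cross terms cancel in
\begin{align}
&\|\Delta\sy_{i-1}+\mu_y\cB\Delta\sw_i\|^2-c\|\Delta\sw_i+\mu_w\cB\tran\Delta\sy_{i-1}\|^2\nonumber\\
&\quad=\|\Delta\sy_{i-1}\|^2_{I-\mu_w\mu_y\cB\cB\tran}-\|\Delta\sw_i\|^2_{cI-\mu_y^2\cB\tran\cB}. \label{id:up}
\end{align}
The term subtracted on the left is at most $\gamma_1\alpha\|\Delta\sw_{i-1}\|^2$, by \eqref{inc:w} and \eqref{grad}. The one on the right is at least $\alpha\|\Delta\sw_i\|^2$. Thus
\begin{align}
\|\Delta\spsi_i\|^2\leq{}&\gamma_1\alpha\|\Delta\sw_{i-1}\|^2-\alpha\|\Delta\sw_i\|^2\nonumber\\
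&+\|\Delta\sy_{i-1}\|^2_{I-\mu_w\mu_y\cB\cB\tran}. \label{up}
\end{align}

\emph{Lower bound.} The cross terms also cancel in
\begin{align}
&\|\Delta\sz_i+\cL^2\sz_{i-1}\|^2-\|\cL\Delta\sz_i+\cL\sz_{i-1}\|^2\nonumber\\
&\quad=\|\Delta\sz_i\|^2_{I-\cL^2}-\|\sz_{i-1}\|^2_{\cL^2-\cL^4}. \label{id:low}
\end{align}
The term subtracted on the left is $\|\cL\sz_i\|^2$. By \eqref{AL} and the nonexpansiveness of the proximal map, $\|\Delta\sz_i\|^2_{I-\cL^2}\geq\|\cA\Delta\sz_i\|^2\geq\|\Delta\sy_i\|^2$. Comparing eigenvalues gives $\cL^2-\cL^4\leq\gamma_3\cL^2$. Thus
\begin{equation}
\|\Delta\spsi_i\|^2\geq\|\Delta\sy_i\|^2+\|\cL\sz_i\|^2-\gamma_3\|\cL\sz_{i-1}\|^2. \label{low}
\end{equation}

\emph{Convergence.} The last term of \eqref{up} is at most $\gamma_2\|\Delta\sy_{i-1}\|^2$, so \eqref{up} and \eqref{low} give $V_i\leq\gamma V_{i-1}$. Hence $\Delta\sw_i$, $\Delta\sy_i$, and $\Delta\sx_i=-\cL\sz_i$ decay geometrically. It follows that $\sw_i,\sy_i,\sx_i$ converge, and so does $\sz_i$ by \eqref{alg:z}. The limit is a fixed point by continuity, so $\sw_i\to\sw^\star$ by Lemma~\ref{l:fixed}. Finally, for all $i\geq0$,
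\[
\|\sw_i-\sw^\star\|\leq\sum_{j>i}\|\Delta\sw_j\|\leq\sqrt{\frac{V_0}{\alpha}}\;\frac{\gamma^{(i+1)/2}}{1-\sqrt\gamma}.
\]
This is the claim, with $C_o=\gamma V_0/\big(\alpha(1-\sqrt\gamma)^2\big)$. \qed

\section{Proof of Theorem \ref{t:rank}}\label{app:rank}
Write $\sigma=\usig(\cL)$. The bounds \eqref{up} and \eqref{low}, and the facts $\alpha>0$ and $\gamma_1<1$, did not use the rank of the $B_k$. They give, for $j\geq0$,
\begin{align}
V_j-V_{j+1}\geq{}&(1-\gamma_1)\alpha\|\Delta\sw_j\|^2+\mu_w\mu_y\|\cB\tran\Delta\sy_j\|^2\nonumber\\
&+\sigma^2\|\cL\sz_j\|^2. \label{drop}
\end{align}
Let $\Pi$ be the orthogonal projector onto the range of $\cL$, so that $\|\Pi\sy\|$ is the distance from $\sy$ to the consensus vectors. The map $\sz\mapsto\prox_{\mu_y\cG^*}(\cA\sz)$ is nonexpansive and sends consensus vectors to consensus vectors. Therefore
\begin{equation}
\|\Pi\sy_j\|\leq\|\Pi\sz_j\|\leq\|\cL\sz_j\|/\sigma,\qquad j\geq0. \label{disagree}
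\end{equation}
As in \cite[Lemma~4]{npga}, the number $\eta\define\lambda_{\min}(\cB\cB\tran+\Pi)$ is positive. Indeed, $\Pi$ vanishes only on consensus vectors, and $\cB\tran(\one_K\otimes y)=B\tran y\neq0$ for $y\neq0$. Using \eqref{disagree}, we get for $i\geq1$
\[
\eta\|\Delta\sy_i\|^2\leq\|\cB\tran\Delta\sy_i\|^2+\tfrac{2}{\sigma^2}\big(\|\cL\sz_i\|^2+\|\cL\sz_{i-1}\|^2\big).
\]
Insert this bound into \eqref{V}, and compare with the sum of \eqref{drop} for $j=i-1$ and $j=i$. The result is $V_i\leq\kappa(V_{i-1}-V_{i+1})$, where
\[
\kappa\define\max\Big\{\frac{1}{1-\gamma_1},\ \frac{1}{\eta\mu_w\mu_y},\ \frac{1}{\sigma^2}+\frac{2}{\eta\sigma^4}\Big\}.
\]
The sequence $V_i$ is non-increasing by \eqref{drop}, so $V_{i+1}\leq\theta^2V_{i-1}$ with $\theta\define\sqrt{\kappa/(1+\kappa)}<1$. Hence $V_i\leq\theta^{i-1}V_0$ for all $i\geq0$. The last step of Appendix~\ref{app:main} now applies with $\theta$ in place of $\gamma$ and $V_0/\theta$ in place of $V_0$. \qed

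\end{document}
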